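# Minimax estimation of functional principal components when the process does not depend on the grid size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ curves with an $\alpha$-Hölder covariance kernel are observed on a regular grid, with noise of known variance. On a grid of $p$ points, the minimax discretization error for eigenvalues and eigenfunctions has order $p^{-\alpha}$, but the least favourable process changes with $p$. We determine how much of this error remains when the process is held fixed and the unsquared error is averaged over the grid sizes between $p$ and $2p$.

For an eigenvalue bounded away from zero, the minimax rate becomes $n^{-1/2}+p^{-\min(2\alpha,\alpha+1/2)}$, up to a logarithm when $\alpha=1/2$. Under the same conditions we obtain the rate for its eigenfunction, including the dependence on the eigengap. For $\alpha>1$, the rate for the whole spectrum is $n^{-1/2}+p^{-\alpha-1/(2\alpha+2)}$, and we find the exact order of the discretization error as a function of the size of the eigenvalue. The lower bounds use chirps and Farey fractions. The upper bounds are attained by principal component analysis with a bounded number of modified weights.

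## 1 Introduction

When curves are recorded on a common grid, increasing their number cannot reveal what happens between the grid points. The resulting discretization term was identified in [CY11] for the mean. It was obtained in [BPRR25] for the leading principal components of rough processes.

Bourarach, Picard, Rivoirard and Roche [BPRR26] treat every Hölder index $\alpha>0$. For the squared error of the $\ell$-th eigenfunction, they give a lower bound $\delta_\ell/n+p^{-2\alpha}$, where $\delta_\ell$ bounds a squared inverse relative eigengap. In their upper bound, the eigengap factor multiplies both terms. For the squared relative error of an eigenvalue, they give the lower bound $n^{-1}+p^{-4\alpha}$ and leave the rate open. Holzmann and Wilk [HW26] have since shown, over closely related Hölder classes, that the unsquared eigenvalue rate is $n^{-1/2}+p^{-\alpha}$, and that it is attained uniformly over the spectrum. Eigenfunctions of growing index are studied in [ZWY25, YY26].

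In these fixed-grid lower bounds the process is tailored to the grid. Section 6 of [BPRR26] points this out: the simulated process that saturates their bounds is rebuilt for each $p$, whereas their fixed process gives much faster convergence. We ask how far the rates improve for *all* processes that are held fixed while the grid size varies.

To answer this, we average the error over the grid sizes $p<q\le 2p$ before taking the worst case. This is also the risk of an experimenter who draws the number of sampling points at random. Put
$$\theta=\min(2\alpha,\ \alpha+1/2).$$
Our contributions are the following.

1. An eigenvalue bounded away from zero has minimax rate $n^{-1/2}+p^{-\theta}$ when $\alpha\ne1/2$. For $\alpha<1/2$, the square of this rate is the expression $n^{-1}+p^{-4\alpha}$ of [BPRR26]. Here it arises because the grids together contain about $p^2$ points. The exponent $\theta$ cannot be improved even for a single process observed on all grids.

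2. Under the same conditions, the eigenfunction has minimax rate
$$\min\{1,\ p^{-\alpha}+\sqrt{\delta_\ell}\,(n^{-1/2}+p^{-\theta})\},\qquad \delta_\ell\ge1.$$
The term $p^{-\alpha}$ remains, but a small eigengap does not amplify it.

3. For $\alpha>1$, the whole spectrum has minimax rate $n^{-1/2}+p^{-\alpha-1/(2\alpha+2)}$. Unlike on a single grid, this is slower than the rate for an eigenvalue bounded away from zero.

4. For $\alpha>1$, we find the order of the relative discretization error for eigenvalues down to size $p^{-\alpha-1}$. If $\lambda_\ell$ has its largest possible order $\ell^{-\alpha-1}$, this error tends to zero exactly when $\ell=o(p^{(\alpha+1)/(\alpha+2)})$. The bound $p^{-\alpha}$ guarantees this only for $\ell=o(p^{\alpha/(\alpha+1)})$.

Several ideas come from earlier work. The gain of half an order from a random number of nodes is known for scalar integrals. It goes back to Bakhvalov [Bak61]; see [KKNU19] for periodic integrands and prime numbers of nodes. Spectra of kernel matrices at independent random points are studied in [KG00]. Our perturbation argument is of the relative type developed in [JW23].

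**Outline of the paper.** Section 2 defines the model and the risks. Sections 3 and 4 state the lower and upper bounds. Section 5 describes the least favourable examples. Proofs and technical lemmas are in Appendix A.

**Notation.** The inner product and norm of $\mathbb L^2([0,1])$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Norms in other Hilbert spaces are written $|\cdot|$, and $\|\cdot\|_{\mathcal L}$ is the operator norm. We set $c_j(f)=\int_0^1f(t)e^{-2\pi ijt}dt$.

Write $\alpha=m+\beta$ with $m\in\mathbb N$ and $\beta\in(0,1]$. Then $[f]_\alpha$ is the $\beta$-Hölder constant of $f^{(m)}$, and $\|f\|_\alpha=\|f\|_\infty+[f]_\alpha$. Averages over grid sizes are denoted by
$$\operatorname{Av}z_q=\frac1p\sum_{q=p+1}^{2p}z_q .$$
Unless stated otherwise, the positive constants $c,C,p_0$ depend only on the parameters $\alpha,L,M,\sigma$ below.

## 2 Model and regularity classes

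On the grid of size $q$, we observe
$$Y_i(j/q)=X_i(j/q)+\varepsilon_{i,j},\qquad 1\le i\le n,\quad 0\le j<q. \tag{1}$$
The $X_i$ are independent copies of a centered process $X$ on $[0,1]$ with continuous covariance kernel $K$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the curves, and $\sigma$ is known. The covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, counted with multiplicity, and orthonormal eigenfunctions $\psi_j$.

Let $\mathcal C$ be the class of laws satisfying
$$\sup_t[K(\cdot,t)]_\alpha\le L,\qquad \sup_t\mathbb E X(t)^4\le M.$$
These are the smoothness and moment conditions of [BPRR26]. As in that paper, $r_\ell$ denotes the maximum of $\lambda_\ell\lambda_j/(\lambda_\ell-\lambda_j)^2$ over the indices $j=\ell\pm1$ with $j\ge1$. For $\lambda>0$ and $\delta\ge1$, define
$$\mathcal C_\ell(\lambda)=\{P_X\in\mathcal C:\lambda_\ell\ge\lambda\},\qquad \mathcal C_\ell(\lambda,\delta)=\{P_X\in\mathcal C_\ell(\lambda):r_\ell\le\delta\}.$$

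In the lower bounds we assume
$$\lambda\le c_0\,\ell^{-(\alpha+1)}, \tag{2}$$
where $c_0=c_0(\alpha,L,M)$ is sufficiently small. Up to the constant, this is necessary for $\mathcal C_\ell(\lambda)$ to be nonempty. This fact is classical [Küh87] and also follows from Lemma 4.

We study three risks:
$$
\begin{aligned}
\mathcal R^{\rm val}&=\inf\ \sup_{\mathcal C_\ell(\lambda)}\operatorname{Av}\mathbb E\,\big|\widehat\lambda_\ell/\lambda_\ell-1\big|,\\
\mathcal R^{\rm fun}&=\inf\ \sup_{\mathcal C_\ell(\lambda,\delta)}\operatorname{Av}\mathbb E\min_\pm\|\widehat\psi_\ell\pm\psi_\ell\|,\\
\mathcal R^{\rm sp}&=\inf\ \sup_{\mathcal C}\operatorname{Av}\mathbb E\sup_{j\ge1}|\widehat\lambda_j-\lambda_j|.
\end{aligned}
$$
The infima run over families of estimators, one for each $q$. Each estimator sees only the data (1) on its own grid.

The dependence on $\lambda$ is expressed through
$$d=\lambda^{-1/(\alpha+1)},\qquad u=\frac{p^{-\alpha}}{\lambda},\qquad \rho(\lambda,p)=\sqrt{\frac dp}\,\min(u,\sqrt u). \tag{3}$$
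Here $d$ is the order of the largest possible number of eigenvalues above $\lambda$, and $u$ is the relative error given by the fixed-grid bound.

## 3 Minimax lower bounds

### 3.1 Lower bounds at a fixed rank

**Theorem 1.** *Let $\alpha>0$, and fix $\ell$ and $\lambda$ satisfying (2). There are $c$ and $p_0$, depending also on $\ell$ and $\lambda$, such that for all $n\ge1$, $\delta\ge1$ and $p\ge p_0$,*
$$\mathcal R^{\rm val}\ge c\,(n^{-1/2}+p^{-\theta}),\qquad \mathcal R^{\rm fun}\ge c\min\big\{1,\ p^{-\alpha}+\sqrt\delta\,(n^{-1/2}+p^{-\theta})\big\}.$$

### 3.2 Lower bounds for small eigenvalues and for the spectrum

In the next result the constants are independent of $\ell$ and $\lambda$.

**Theorem 2.** *Let $\alpha>0$, $n\ge1$ and $p\ge p_0$. If (2) holds and $\lambda\ge p^{-(\alpha+1)}$, then*
$$\mathcal R^{\rm val}\ge c\min\{1,\rho(\lambda,p)\}.$$
*Moreover,*
$$\mathcal R^{\rm sp}\ge c\,\big(n^{-1/2}+p^{-\alpha-1/(2\alpha+2)}\big).$$

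Each term in Theorems 1 and 2 comes from one prior on Gaussian processes that is unfavourable for every $q\in(p,2p]$. The bounds therefore hold for any other distribution of the grid size on this range.

### 3.3 Lower bound for a single process

The processes above still depend on the order of magnitude of the grid size. Removing this dependence leaves the exponent $\theta$ unchanged.

**Theorem 3.** *Let $\alpha>0$, and let $\epsilon_p>0$ tend to zero. For each $q$, choose any sample size and any estimator $\widehat\lambda_1$ based on (1). There is a Gaussian process of rank one in $\mathcal C$ for which*
$$\limsup_{p\to\infty}\ \frac{\operatorname{Av}\mathbb E|\widehat\lambda_1-\lambda_1|}{\epsilon_p\,p^{-\theta}}=\infty .$$

## 4 Weighted estimation and minimax upper bounds

### 4.1 An estimator with endpoint corrections

We use Gregory-type endpoint corrections, spread over enough points to keep the weights positive, as in [FR19].

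Set $k=2m+1$. Let $\mathsf B_i$ be the Bernoulli numbers, with $\mathsf B_1=-1/2$. Choose an integer $r_0=r_0(\alpha)$ and numbers $\gamma_j^\pm\in[-1/2,1/2]$ such that every polynomial $P$ of degree at most $k$ satisfies
$$\sum_{j=1}^{r_0}\gamma_j^\pm P(\pm j)=\sum_{i=1}^{k+1}\frac{\mathsf B_i}{i!}P^{(i-1)}(0). \tag{4}$$

Such numbers exist. Apply equivalence of norms to $x\mapsto P(\pm r_0x)$ on $[0,1]$. For large $r_0$, it bounds the right side of (4) by $Cr_0^{-1}\sum_{j\le r_0}|P(\pm j)|$, with $C$ independent of $r_0$. The Hahn–Banach theorem then gives a solution with $|\gamma_j^\pm|\le C/r_0$.

For $q>2r_0$, define the weights $w_j\in[1/(2q),3/(2q)]$ by
$$Q_qF=\sum_{j=0}^{q-1}w_jF(j/q)=\frac1q\sum_{j=0}^{q-1}F(j/q)+\frac1q\sum_{j=1}^{r_0}\big[\gamma_j^+F(j/q)-\gamma_j^-F(1-j/q)\big].$$
We diagonalize the matrix
$$\widehat{\mathbf S}_{jj'}=\sqrt{w_jw_{j'}}\Big(\frac1n\sum_{i=1}^nY_i(j/q)Y_i(j'/q)-\sigma^2 1_{j=j'}\Big).$$
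With all weights equal to $1/q$, this is the matrix used in [BPRR26].

Let $\widehat\lambda_\ell$ be the positive part of its $\ell$-th largest eigenvalue, with $\widehat\lambda_\ell=0$ for $\ell>q$. Let $\widehat v$ be a corresponding unit eigenvector. On each cell $[j/q,(j+1)/q)$, interpolate the values $\widehat v_i/\sqrt{w_i}$ at the $m+1$ grid points nearest to $j/q$ by a polynomial of degree at most $m$. Normalizing the resulting function gives $\widehat\psi_\ell$. For $\ell>q$, set $\widehat\psi_\ell=1$.

### 4.2 Minimax upper bounds

**Theorem 4.** *Let $n\ge1$ and $p\ge p_0$.*

*(i) Suppose $\alpha\ne1/2$. With a constant depending also on $\lambda$,*
$$\sup_{\mathcal C_\ell(\lambda)}\operatorname{Av}\mathbb E|\widehat\lambda_\ell/\lambda_\ell-1|\le C(n^{-1/2}+p^{-\theta}),$$
$$\sup_{\mathcal C_\ell(\lambda,\delta)}\operatorname{Av}\mathbb E\min_\pm\|\widehat\psi_\ell\pm\psi_\ell\|\le C\min\big\{1,\ p^{-\alpha}+\sqrt\delta\,(n^{-1/2}+p^{-\theta})\big\}.$$
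*For $\alpha=1/2$, these bounds hold with $p^{-\theta}$ multiplied by $(\log p)^{3/2}$.*

*(ii) Suppose $\alpha>1$. For every law in $\mathcal C$ and every $\lambda\in(0,\lambda_1]$, with a constant independent of $\lambda$,*
$$\operatorname{Av}\mathbb E\max_{j:\lambda_j\ge\lambda}|\widehat\lambda_j/\lambda_j-1|\le C\Big(\frac1{\lambda\sqrt n}+\rho(\lambda,p)\Big),$$
$$\operatorname{Av}\mathbb E\sup_j|\widehat\lambda_j-\lambda_j|\le C\big(n^{-1/2}+p^{-\alpha-1/(2\alpha+2)}\big).$$
*For $\alpha=1$, these bounds hold with the discretization terms multiplied by $(\log p)^{3/2}$.*

Together with Theorems 1 and 2, this proves the first three rates in the introduction. The zero estimator has relative error one, so we also obtain the following.

**Corollary 5.** *Let $\alpha>1$, $p\ge p_0$ and $p^{-(\alpha+1)}\le\lambda\le c_0\ell^{-(\alpha+1)}$. Then*
$$\inf_n\mathcal R^{\rm val}\asymp\min\{1,\rho(\lambda,p)\}.$$
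*In particular, for $\lambda=c_0\ell^{-(\alpha+1)}$ and $\ell\le cp$,*
$$
\inf_n\mathcal R^{\rm val}\asymp
\begin{cases}
\ell^{\alpha+3/2}\,p^{-\alpha-1/2}, & \ell\le p^{\alpha/(\alpha+1)},\\[2pt]
\ell^{1+\alpha/2}\,p^{-(\alpha+1)/2}, & p^{\alpha/(\alpha+1)}\le\ell\le p^{(\alpha+1)/(\alpha+2)},\\[2pt]
1, & \ell\ge p^{(\alpha+1)/(\alpha+2)}.
\end{cases}
$$

The proof of Theorem 4 also gives a statement about individual grid sizes. Fix a law in $\mathcal C$ with $\lambda_\ell>0$, let $\alpha\neq1/2$, and let $A_q\to\infty$ arbitrarily slowly. By Markov's inequality on dyadic ranges,
$$\mathbb E|\widehat\lambda_\ell-\lambda_\ell|\le Cn^{-1/2}+A_q\,q^{-\theta}$$
for all $n$ and all $q$ outside a set of density zero.

## 5 Examples of least favourable processes

Call a finite family of functions $(h_\tau)$ *aliased* if its index set is a disjoint union $\mathcal T_0\cup\mathcal T_1$ with two properties:

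- $|\mathcal T_0|\ge c|\mathcal T_1|$;
- for each $q\in(p,2p]$, there is an injection $\iota_q:\mathcal T_0\to\mathcal T_1$ such that $h_\tau$ and $h_{\iota_q\tau}$ agree on the grid of size $q$.

We use the same word for families of processes, with agreement in law.

### 5.1 Chirps

A pure oscillation of frequency about $p$ looks constant on very few of our grids. A chirp, whose frequency varies with time, passes through many sampling frequencies. For integers $\omega$ and $B\ge1$, and for $\varphi\in\{0,\pi/2\}$, let
$$h_{\omega,\varphi}(t)=\sqrt2\cos(2\pi\omega t+\pi Bt^2+\varphi).$$
Its frequency runs from $\omega$ to $\omega+B$. On the grid of size $q$, it coincides with $h_{\omega+q,\varphi}$. The observer therefore cannot tell whether the frequency passes through zero, although this determines the size of the low Fourier coefficients.

**Lemma 1.** *Let $B$ exceed an absolute constant, and let $\omega,\omega',j$ be integers.*

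*(a) Both $|c_j(h_{\omega,\varphi})|$ and $\big|\|h_{\omega,\varphi}\|^2-1\big|$ are at most $CB^{-1/2}$.*

*(b) If $-3B/4\le\omega\le-B/4$ and $|j|\le B/8$, then $|c_j(h_{\omega,0})|^2+|c_j(h_{\omega,\pi/2})|^2\ge1/B$.*

*(c) If $\omega,\omega'\ge p/2$ and $|j|\le p/4$, then $|c_j(h_{\omega,\varphi})|$ and $|\langle h_{\omega,\varphi},h_{\omega',\varphi}\rangle-1_{\omega=\omega'}|$ are at most $C/p$.*

*(d) If $|\omega|,B\le3p$, then $\|h_{\omega,\varphi}\|_\alpha\le Cp^\alpha$.*

In Theorem 2, a chirp that passes through zero interacts with about $d$ components of equal variance. This produces the factor $\sqrt d$ in (3). When $u>1$, smoothness allows about $u$ chirps, each of bandwidth $p/u$. This produces the factor $\sqrt u$.

### 5.2 Functions vanishing on all the grids

The union $\mathcal F$ of the grids of sizes $p<q\le2p$ consists of the Farey fractions of order $2p$ in $[0,1)$. It has at most $2p^2$ points. For $\alpha\le1/2$, the function
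$$h_{\mathcal F}(t)=\min\{\operatorname{dist}(t,\mathcal F),\ p^{-2}/8\}^\alpha$$
is $\alpha$-Hölder, vanishes on $\mathcal F$, and has integral of order $p^{-2\alpha}$.

The next lemma combines the two examples. Write $\varepsilon(f)=\sup_j|c_j(f)|+\|f\|^2$.

**Lemma 2.** *For $\alpha>0$ and $p\ge p_0$, there is an aliased family with $\|h_\tau\|_\alpha\le1/2$ and $\varepsilon(h_\tau)\le Cp^{-\theta}$, such that*
$$\Big|\int h_\tau\Big|\ge cp^{-\theta}\quad(\tau\in\mathcal T_0),\qquad \Big|\int h_\tau\Big|\le Cp^{-\theta-1/2}\quad(\tau\in\mathcal T_1).$$

## Conclusion and perspectives

For a fixed process and a fixed positive eigenvalue, the discretization error of our estimator reaches the worst-case order only on a sparse set of grid sizes. Theorems 1 to 3 show how far this improvement can go.

Several questions remain. We have not determined the logarithmic factors at $\alpha=1/2$ in Theorem 4(i), or at $\alpha=1$ in Theorem 4(ii). For $\alpha<1$, we have no matching bounds for small eigenvalues or for the whole spectrum. We also do not claim that the sampling term $1/(\lambda\sqrt n)$ has the optimal dependence on $\lambda$.

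## A Proofs

For functions $F_1,\dots,F_r$ and independent standard Gaussian variables $\xi_i$, write
$$X[F_1,\dots,F_r]=\sqrt{2\lambda}\sum_i\xi_iF_i.$$
The nonzero covariance eigenvalues are the nonzero numbers $2\lambda\nu_j$, where $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of the Gram matrix $(\langle F_i,F_j\rangle)$. The law belongs to $\mathcal C$ whenever
$$2\lambda\sum_i\|F_i\|_\infty\|F_i\|_\alpha\le\min(L,\sqrt{M/3}). \tag{5}$$
We put $\phi_j(t)=\sqrt2\cos(2\pi jt)$.

### A.1 Proof of Theorem 1

Every perturbation $f$ below satisfies $\|f\|_\alpha\le1/2$. The left side of (5) is then at most $C(\alpha)\lambda\ell^{\alpha+1}$, so (2) ensures membership in $\mathcal C$. From now on, constants may depend on $\ell$ and $\lambda$.

For the sampling terms we use the two-point bound [Tsy09, Theorem 2.2]. If two data distributions have bounded Kullback–Leibler divergence, the sum of their risks is at least a constant times the distance between their parameters.

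**Eigenvalues.** Consider $X[5\phi_1,\dots,5\phi_{\ell-1},\sqrt{1+f}]$. Since $\sqrt{1+f}=1+f/2+O(f^2)$, its Gram matrix is
$$\begin{pmatrix}25I&z\\ z^\top&1+\int f\end{pmatrix},\qquad |z|\le C\varepsilon(f).$$
Its smallest eigenvalue is at most $3/2$ and satisfies
$$\nu_\ell=1+\int f-\frac{|z|^2}{25-\nu_\ell}=1+\int f+O(\varepsilon(f)^2).$$
Thus $\lambda\le\lambda_\ell\le3\lambda$ when $\varepsilon(f)$ is small.

Take $f=h_\tau$ from Lemma 2. The eigenvalues indexed by $\mathcal T_0$ and by $\mathcal T_1$ differ by at least $cp^{-\theta}$. Lemma 3 gives $\mathcal R^{\rm val}\ge cp^{-\theta}$.

Next compare $f=0$ with the constant $f=cn^{-1/2}$. The divergence between the laws of $n$ complete curves is at most $Cnf^2$. Sampling and adding noise cannot increase it. Hence $\mathcal R^{\rm val}\ge cn^{-1/2}$.

**Eigenfunctions.** Put $g=4/\sqrt\delta$ and consider
$$X\big[5\phi_1,\dots,5\phi_{\ell-1},\ \sqrt{1+g}\,(\phi_\ell+f),\ 1\big].$$
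Its Gram matrix is $\operatorname{diag}(25,\dots,25,1+g,1)+O(\varepsilon(f))$. For $f=0$, we have $r_\ell\le5\delta/16$.

Suppose $\varepsilon(f)\le c'g$, with $c'$ small. Then the law belongs to $\mathcal C_\ell(\lambda,\delta)$ and $\nu_\ell-1\asymp g$. Moreover, the $\ell$-th unit eigenvector $v$ of the Gram matrix has $|v_\ell|\ge1/2$. The last row of its eigenvalue equation reads
$$(\nu_\ell-1)v_{\ell+1}=\sqrt{1+g}\ v_\ell\int f.$$
Since $\psi_\ell=\nu_\ell^{-1/2}\sum_iv_iF_i$, we have $\int\psi_\ell=\sqrt{\nu_\ell}\,v_{\ell+1}$. Therefore
$$\Big|\int\psi_\ell\Big|\asymp\frac1g\Big|\int f\Big|. \tag{6}$$
The map $\psi\mapsto|\int\psi|$ is 1-Lipschitz for our loss. We now make three choices of $f$.

- Take $f=c\min(1,gp^\theta)h_\tau$, with $h_\tau$ from Lemma 2. By (6) and Lemma 3, the risk is at least $c\min(1,\sqrt\delta\,p^{-\theta})$.

- Compare $f=0$ with the constant $f=c\min(g,n^{-1/2})$. This shifts the last score by $\sqrt{1+g}\,f\xi_\ell$, so the divergence is at most $n(1+g)f^2/2$. By (6), the risk is at least $c\min(1,\sqrt{\delta/n})$.

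- Take $f=cp^{-\alpha}\phi_\omega$, with integers $\omega$ in $\mathcal T_0=(p,2p]$ or $\mathcal T_1=(2p,4p]$, and $\iota_q\omega=\omega+q$. The Gram matrix is now diagonal, with $1+g\le\nu_\ell\le6$. The law belongs to $\mathcal C_\ell(\lambda,\delta)$ without any condition on $\varepsilon(f)/g$, and $\psi_\ell$ is proportional to $\phi_\ell+f$. Lemma 3 gives the bound $cp^{-\alpha}$.

The maximum of these three bounds has the required order. ∎

### A.2 Proof of Theorem 2

The assumption $\lambda\ge p^{-(\alpha+1)}$ gives $d\le p$ and $u=d(d/p)^\alpha\le d$. For a small constant $c_1\le1/32$, set
$$D=\lfloor c_1d\rfloor,\quad \kappa=\min(1,c_1u),\quad J=\max\{1,\lfloor\min(c_1u,p/d)\rfloor\},\quad B=\Big\lfloor\frac p{2J}\Big\rfloor.$$
Once $c_1$ is fixed, a small $c_0$ in (2) makes $D$ as large, and $\ell/D$ as small, as we wish. We then have
$$J\le D,\qquad J\kappa\le c_1u,\qquad B\ge\frac p{4J}\ge\frac d4\ge8D.$$
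Also, either $J=1$ or $\kappa=1$. Considering the cases $c_1u\le1$ and $c_1u>1$ separately gives
$$\epsilon:=\kappa\sqrt{D/B}\ge c\min\{1,\rho(\lambda,p)\},\qquad \epsilon\le1.$$

**The family.** Let $X_{\omega,\varphi}$ be the process $X[\cdots]$ built from three groups of functions:

- $2\phi_{D+j}$, for $1\le j<\ell$;
- $\sqrt2\cos(2\pi jt)$ and $\sqrt2\sin(2\pi jt)$, for $1\le j\le D$;
- $G_i=\sqrt{1-\kappa^2}+\kappa h_{\omega+iB,\varphi}$, for $0\le i<J$.

For $|\omega|\le2p$, Lemma 1(d) bounds the left side of (5) by
$$C\lambda(D^{\alpha+1}+J\kappa p^\alpha)\le Cc_1.$$
These laws thus belong to $\mathcal C$ when $c_1$ is small.

Let $P_D$ be the orthogonal projection onto the span of the second group. Consider the integers $\omega$ such that $\omega+iB\in[-3B/4,-B/4]$ for some $0\le i<J$. For each of them, Lemma 1(b) provides a phase $\varphi$ with
$$\|P_Dh_{\omega+iB,\varphi}\|^2\ge D/B.$$
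Let $\mathcal T_0$ be the set of these pairs $(\omega,\varphi)$. Let $\mathcal T_1$ consist of all pairs with $p/2\le\omega\le2p$.

We have $|\mathcal T_0|\ge JB/4\ge p/16$ and $|\mathcal T_1|\le4p$. Since $JB\le p/2$, the maps $\iota_q(\omega,\varphi)=(\omega+q,\varphi)$ send $\mathcal T_0$ into $\mathcal T_1$. The family is therefore aliased.

**The eigenvalue on $\mathcal T_1$.** By Lemma 1(c), the Gram matrix differs from $\operatorname{diag}(4I_{\ell-1},I)$ in at most $CJD$ entries, each of size $O(\kappa/p)$. Here we use that the constant term of $G_i$ vanishes when $J>1$. For $p\ge p_0$, Weyl's inequality gives
$$|\nu_\ell-1|\le C\kappa\sqrt{JD}/p\le C\epsilon/\sqrt p\le\epsilon/4. \tag{7}$$

**The eigenvalue on $\mathcal T_0$.** Let $G=G_i$ for the index $i$ chosen above, so that $\|P_DG\|\ge\epsilon$. Put $v=P_DG/\|P_DG\|$ and $z=(v+G)/\sqrt2$. Since $P_D+G\otimes G\succeq z\otimes z$,
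$$\frac\Gamma{2\lambda}\succeq4\sum_{j<\ell}\phi_{D+j}\otimes\phi_{D+j}+z\otimes z.$$
Lemma 1(a) yields
$$\|z\|^2=\frac{1+\|G\|^2}2+\|P_DG\|\ge1+\epsilon-\frac{C\kappa}{\sqrt B},\qquad |\langle z,\phi_{D+j}\rangle|\le\frac{C\kappa}{\sqrt B}.$$
Applying Weyl's inequality to the Gram matrix of $2\phi_{D+1},\dots,2\phi_{D+\ell-1},z$, we obtain
$$\nu_\ell\ge1+\epsilon-C\kappa\sqrt{\ell/B}=1+\epsilon\big(1-C\sqrt{\ell/D}\big)\ge1+\epsilon/2. \tag{8}$$

**Conclusion.** By (7) and (8), all these laws belong to $\mathcal C_\ell(\lambda)$. If $\nu\ge1+\epsilon/2$ and $0<\nu'\le1+\epsilon/4$, then every real $x$ satisfies
$$|x/\nu-1|+|x/\nu'-1|\ge1-\nu'/\nu\ge\epsilon/6.$$
Lemma 3 proves the first assertion.

For the second, note that $\mathcal R^{\rm sp}\ge\lambda\mathcal R^{\rm val}$. Taking $\ell=1$ and $\lambda=p^{-\alpha}$ gives $\rho=p^{-1/(2\alpha+2)}$, and hence the discretization term. The sampling term follows from Theorem 1 with $\ell=1$ and $\lambda=c_0$. ∎

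### A.3 Proof of Theorem 3

We use a product prior and Fatou's lemma, as is usual for individual lower rates [AGK00].

Choose $p_0\le p_1<p_2<\cdots$ with $\epsilon_{p_j}\le4^{-j}$ for $j\geq 1$. Independently for each $j\geq1$, draw $h_j$ uniformly from the family of Lemma 2 for $p=p_j$. Put $f=\sum_{j\ge1}2^{-j}h_j$, so that $\|f\|_\alpha\le1/2$. With $\lambda=c_0$, the process $X[\sqrt{1+f}]$ belongs to $\mathcal C$ and has
$$\lambda_1=2c_0\Big(1+\int f\Big).$$

Condition on all $h_i$ with $i\ne j$. The resulting family is aliased for $p=p_j$, and paired eigenvalues differ by at least $\Delta_j=c2^{-j}p_j^{-\theta}$.

Let $Z_j(f)\in[0,1]$ be the averaged risk at $p=p_j$ for the loss $\min(1,|\widehat\lambda_1-\lambda_1|/\Delta_j)$. By Lemma 3, its prior expectation is at least $c$. The reverse Fatou lemma gives a function $f$ with $\limsup_jZ_j(f)>0$. Since $\Delta_j/(\epsilon_{p_j}p_j^{-\theta})\ge c2^j$, this function proves the theorem. ∎

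### A.4 Proof of Theorem 4

Let $x(t)=(\sqrt{\lambda_j}\psi_j(t))_{j:\lambda_j>0}\in\ell_2$. By Mercer's theorem, $K(s,t)=\langle x(s),x(t)\rangle$. Put
$$A=\int_0^1x\otimes x=\operatorname{diag}(\lambda_j),\qquad A'=Q_q(x\otimes x),$$
and denote the eigenvalues of $A'$ by $\lambda'_1\ge\lambda_2'\ge\cdots$.

The matrix $\mathbf S=\mathbb E\widehat{\mathbf S}$ is the Gram matrix of the vectors $\sqrt{w_j}\,x(j/q)$. It therefore has the same nonzero eigenvalues as $A'$. The fourth-moment assumption gives
$$\mathbb E\|\widehat{\mathbf S}-\mathbf S\|_{\mathcal L}^2\le\frac1n\sum_{j,j'}w_jw_{j'}\,\mathbb E\big[Y_1(j/q)^2Y_1(j'/q)^2\big]\le\frac Cn. \tag{9}$$
By Weyl's inequality, $\mathbb E\sup_j|\widehat\lambda_j-\lambda_j'|\le Cn^{-1/2}$.

Fix $0<\mu\le\sqrt M$, noting that $\lambda_1\le\sqrt M$. Let $R=(A+\mu)^{-1/2}$ and $y=Rx$. Let $\Pi$ project onto the coordinates with $\lambda_j\ge\mu/2$. With $e_q(F)=Q_qF-\int_0^1F$, define
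$$a_q=\|e_q(\Pi y\otimes\Pi y)\|_{\mathcal L},\qquad b_q=\|e_q(y\otimes y)\|_{\mathcal L}.$$
Lemma 5 gives
$$\max_{j:\lambda_j\ge\mu}|\lambda_j'/\lambda_j-1|\le2\min(b_q,\ a_q+10b_q^2). \tag{10}$$

Put $d_\mu=\mu^{-1/(\alpha+1)}$. By Lemma 4, we can bound $a_q$ and $b_q$ by applying Lemma 7 in the space of Hilbert–Schmidt operators. The respective parameters are
$$(s,\Lambda)=\big(\alpha,\ C\sqrt{d_\mu}/\mu\big)\qquad\text{and}\qquad(s,\Lambda)=\big(\alpha/2,\ C\sqrt{d_\mu/\mu}\big). \tag{11}$$

**Proof of (ii).** Take $\mu=\lambda$. Since $\alpha/2>1/2$, Lemma 7 gives
$$\operatorname{Av}a_q\le Cu\sqrt{d/p},\qquad \operatorname{Av}b_q\le C\sqrt{ud/p},\qquad \operatorname{Av}b_q^2\le C\,\frac{ud}p\,p^{1/(2\alpha+2)}.$$
If $u\ge1$, use the second bound in (10). If $u\le1$, then $\sqrt{d/p}\le p^{-1/(2\alpha+2)}$, so the third bound is at most $Cu\sqrt{d/p}$. In both cases the average of (10) is at most $C\rho(\lambda,p)$. Together with (9), this proves the first assertion.

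For the second, group the eigenvalues into the ranges $[\mu,2\mu)$, where $\mu\le\sqrt M$ is a power of two. If $\lambda_j=0$, then $\lambda'_j=0$ as well. Hence
$$\operatorname{Av}\sup_j|\lambda_j'-\lambda_j|\le C\sum_\mu\mu\,\rho(\mu,p)=\frac C{\sqrt p}\sum_\mu\min\big(p^{-\alpha}\mu^{-1/(2\alpha+2)},\ p^{-\alpha/2}\mu^{\alpha/(2\alpha+2)}\big).$$
The terms decrease geometrically on both sides of $\mu=p^{-\alpha}$. The right side is therefore $O(p^{-\alpha-1/(2\alpha+2)})$.

For $\alpha=1$, the only change is a factor $(\log p)^{3/2}$ in the bound on $\operatorname{Av}b_q$.

**Proof of (i), eigenvalues.** Take $\mu=\lambda/2$, and let constants depend on $\lambda$. Lemma 7 and (11) give $\operatorname{Av}a_q\le Cp^{-\theta}$, with the stated logarithm when $\alpha=1/2$. They also give $\operatorname{Av}b_q^2\le Cp^{-2\alpha}$ for $\alpha<1$, and $\operatorname{Av}b_q^2\le Cp^{-\alpha-1/2}$ for $\alpha\ge1$. Thus, with the same logarithm,
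$$\operatorname{Av}(a_q+b_q^2)\le Cp^{-\theta}. \tag{12}$$
The eigenvalue bound follows from (9) and (10).

**Proof of (i), eigenfunctions.** The conditions $\lambda_\ell\ge\lambda$ and $r_\ell\le\delta$ give an eigengap of at least $c/\sqrt\delta$. Put
$$\eta=a_q+b_q^2+\|\widehat{\mathbf S}-\mathbf S\|_{\mathcal L}.$$
By (9) and (12), it suffices to bound the loss by $C(p^{-\alpha}+\sqrt\delta\,\eta)$. As the loss is bounded, we may assume that $\sqrt\delta\,\eta$ is smaller than a suitable constant.

Write $E=A'-A$ and $\Pi^\perp=I-\Pi$. Then $\|E\|_{\mathcal L}\le Cb_q$ and $\|\Pi E\Pi\|_{\mathcal L}\le Ca_q$. By (10), the eigenvalues that are at least $\mu$ move by at most $C\eta$. The others remain below $\mu+Cb_q\le3\lambda/4$. Consequently, $\lambda'_\ell$ is at distance at least $c/\sqrt\delta$ from every $\lambda_j$ and $\lambda_j'$ with $j\ne\ell$.

Let $v$ be a unit eigenvector of $A'$ for $\lambda'_\ell$. From $(A-\lambda'_\ell)v=-Ev$, we obtain successively
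$$|\Pi^\perp v|\le Cb_q,\qquad|\Pi Ev|\le C(a_q+b_q^2),\qquad\sum_{j\ne\ell,\ \lambda_j\ge\mu/2}v_j^2\le C\delta\eta^2. \tag{13}$$

Set
$$f=\langle x,v\rangle/\sqrt{\lambda'_\ell}=\sum_j\sqrt{\lambda_j/\lambda_\ell'}\,v_j\psi_j.$$
Then $Q_q(f^2)=1$ and $\lambda'_\ell f(t)=Q_q(K(t,\cdot)f)$. It follows that $\|f\|_\alpha\le C$, and that $(\sqrt{w_j}f(j/q))_j$ is the $\ell$-th unit eigenvector of $\mathbf S$.

Apply the first bound of Lemma 7 to $K(t,\cdot)f$. It gives $\|\Gamma f-\lambda'_\ell f\|_\infty\le Cp^{-\alpha}$. Hence the component of $f$ along the $\psi_j$ with $\lambda_j<\mu/2$ has norm at most $Cp^{-\alpha}$. Together with (13), this yields
$$\|f-\langle f,\psi_\ell\rangle\psi_\ell\|\le C(p^{-\alpha}+\sqrt\delta\,\eta),\qquad|\langle f,\psi_\ell\rangle|\ge1/2.$$

A simple unit eigenvector moves, up to sign, by at most $2\sqrt2$ times the norm of the perturbation divided by the eigengap [Bos00, Lemma 4.3]. Thus $\widehat v$ is within $C\sqrt\delta\,\eta$ of $\pm(\sqrt{w_j}f(j/q))_j$.

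The interpolation map of Section 4.1 is bounded from Euclidean space to $\mathbb L^2$, uniformly in $q$. It reproduces $f$ with error $O(p^{-\alpha})$. Before normalization, the estimator is therefore within $C(p^{-\alpha}+\sqrt\delta\,\eta)$ of $\pm\langle f,\psi_\ell\rangle\psi_\ell$. Normalization changes this bound by at most a constant factor. ∎

### A.5 Proofs of Section 5

**Proof of Lemma 1.** Completing the square gives
$$I(\omega,B):=\int_0^1e^{2\pi i\omega t+i\pi Bt^2}dt=\frac{e^{-i\pi\omega^2/B}}{\sqrt B}\int_{\omega/\sqrt B}^{(\omega+B)/\sqrt B}e^{i\pi x^2}dx.$$
The Fresnel integral over $\mathbb R$ has modulus one, and its tail beyond $z\ge0$ is $O(1/(1+z))$. Therefore:

- $|I(\omega,B)|\le CB^{-1/2}$ for all $\omega$;
- $|I(\omega,B)|\le C/\omega$ for $\omega>0$;
- $|I(\omega,B)|^2\ge1/(2B)$ for $-7B/8\le\omega\le-B/8$ and large $B$.

Direct computation gives
$$\sqrt2\,c_j(h_{\omega,\varphi})=e^{i\varphi}I(\omega-j,B)+\overline{e^{i\varphi}I(\omega+j,B)},$$
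$$\langle h_{\omega,\varphi},h_{\omega',\varphi}\rangle=1_{\omega=\omega'}+\operatorname{Re}\big(e^{2i\varphi}I(\omega+\omega',2B)\big).$$
This proves (a) and (c). By the parallelogram identity, the sum in (b) equals $|I(\omega-j,B)|^2+|I(\omega+j,B)|^2$, which proves (b). Under the conditions of (d), the derivative of order $i$ is $O(p^i)$ for $i\le m+1$, and (d) follows. ∎

**Proof of Lemma 2.** For $\alpha\le1/2$, let $\mathcal T_0$ index the function $h_{\mathcal F}/4$, and let $\mathcal T_1$ index the zero function. We have $[h_{\mathcal F}]_\alpha\le1$. Moreover, $h_{\mathcal F}$ is bounded by $(p^{-2}/8)^\alpha$ and equals this value on a set of measure at least $1/2$. All the assertions follow.

For $\alpha>1/2$, use the functions $cp^{-\alpha}h_{\omega,\varphi}$ with $B=\lfloor p/2\rfloor$. In $\mathcal T_0$, take $-3B/4\le\omega\le-B/4$, with a phase for which $|c_0(h_{\omega,\varphi})|^2\ge1/(2B)$. In $\mathcal T_1$, take $p/2\le\omega\le2p$ and both phases. The injections are the shifts $\omega\mapsto\omega+q$. Lemma 1 and the inequality $2\alpha\ge\theta$ give the assertions. ∎

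### A.6 Technical lemmas

**Lemma 3 (Pairing).** *Consider an aliased family of processes. Let the nonnegative losses $\mathcal L_\tau$ satisfy $\mathcal L_\tau(z)+\mathcal L_{\iota_q\tau}(z)\ge\Delta$ for all $z$, $q$ and $\tau\in\mathcal T_0$. Then, for every $q\in(p,2p]$, every estimator has risk at least $c\Delta$ under the uniform prior on $\mathcal T_0\cup\mathcal T_1$.*

*Proof.* Paired processes give the same data distribution, so their risks add up to at least $\Delta$. There are $|\mathcal T_0|$ disjoint pairs. ∎

Let $F$ be a continuous function on $[0,1]$ with values in a Hilbert space. We write $F\in\mathcal S(s,\Lambda)$ if, on every interval $I\subset[0,1]$, it is uniformly within $\Lambda|I|^s$ of a polynomial of degree at most $k$. Lemmas 4 and 5 use the notation of Section A.4.

**Lemma 4 (Two orders of smoothness).** *We have $\sup_t|y(t)|^2\le Cd_\mu$. In Hilbert–Schmidt norm,*
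$$y\otimes y\in\mathcal S\big(\alpha/2,\ C\sqrt{d_\mu/\mu}\big),\qquad \Pi y\otimes\Pi y\in\mathcal S\big(\alpha,\ C\sqrt{d_\mu}/\mu\big).$$

*Proof.* Let $\mathcal I$ denote polynomial interpolation at $m+1$ equally spaced points of $I$. For $t\in I$, write $F(t)-\mathcal IF(t)=\int F\,d\nu_t$. The measure $\nu_t$ has total variation at most $C$ and annihilates polynomials of degree at most $m$. Taylor's formula gives
$$\sup_{t'}\Big|\int K(s,t')\,d\nu_t(s)\Big|\le C|I|^\alpha.$$
Consequently,
$$|x(t)-\mathcal Ix(t)|^2=\iint K\,d\nu_t\,d\nu_t\le C|I|^\alpha,$$
$$|A^{1/2}(x(t)-\mathcal Ix(t))|=\Big\|\int K(s,\cdot)\,d\nu_t(s)\Big\|\le C|I|^\alpha.$$
Since $\|R\|_{\mathcal L}\le\mu^{-1/2}$ and $\|\Pi RA^{-1/2}\|_{\mathcal L}\le2/\mu$, we have on $I$
$$|y-\mathcal Iy|\le C\sqrt{|I|^\alpha/\mu},\qquad|\Pi y-\mathcal I\Pi y|\le C|I|^\alpha/\mu. \tag{14}$$

For a unit vector $v$, the function $f=\langle y,v\rangle$ satisfies $\|f\|^2=\langle RARv,v\rangle\le1$. Polynomials of degree at most $m$ satisfy $\sup_I|P|\le C|I|^{-1/2}\|P\|_{\mathbb L^2(I)}$. Applying this to $\mathcal If$ and using (14), we get
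$$\sup_I|f|\le C\big(|I|^{-1/2}+\sqrt{|I|^\alpha/\mu}\big).$$
The choice $|I|=\min(1,1/d_\mu)$ proves the first assertion.

Finally, approximate $y\otimes y$ by $\mathcal Iy\otimes\mathcal Iy$, which has degree at most $2m$. The error is at most $C\sqrt{d_\mu}\,|y-\mathcal Iy|$. The same argument applies to $\Pi y$, and (14) completes the proof. ∎

In particular, $\sum_j\lambda_j/(\lambda_j+\mu)=\int|y|^2\le Cd_\mu$. This justifies the comment after (2).

**Lemma 5 (Perturbation without an eigengap).** *Inequality (10) holds.*

*Proof.* Write $a=a_q$, $b=b_q$ and $F=R(A'-A)R$. Then $a=\|\Pi F\Pi\|_{\mathcal L}\le\|F\|_{\mathcal L}=b$. Let $\lambda_j\ge\mu$.

On the span of the first $j$ coordinates, the quadratic form of $A'$ is at least that of $(1-a)A-a\mu$. If $a\le1$, the min-max principle gives $\lambda_j'\ge(1-2a)\lambda_j$. If $a>1$, this inequality follows from $A'\succeq0$.

In the other direction, $A'\preceq A+b(A+\mu)$ gives $\lambda_j'\le(1+2b)\lambda_j$. This suffices when $b\ge1/10$. When $b<1/10$, every vector $v$ satisfies
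$$\langle Fv,v\rangle\le a|\Pi v|^2+2b|\Pi v||\Pi^\perp v|+b|\Pi^\perp v|^2\le(a+10b^2)|\Pi v|^2+\tfrac15|\Pi^\perp v|^2.$$
Thus
$$A'\preceq A+(A+\mu)\big[(a+10b^2)\Pi+\tfrac15\Pi^\perp\big].$$
The right side is diagonal, and its entries on the range of $\Pi^\perp$ are at most $4\mu/5$. The min-max principle gives $\lambda'_j\le\lambda_j+2(a+10b^2)\lambda_j$. ∎

The next lemma measures how strongly the grids are correlated at scale $1/N$. For a function $\zeta$, write $\zeta_N=N\zeta(N\cdot)$.

**Lemma 6 (Averaging at one scale).** *Let $\zeta$ be smooth, supported in $[-1/8,1/8]$, with integral zero. Let $V$ be a 1-periodic Hilbert-valued function with $|V|\le1$. For $p\le N\le p^2$, put*
$$Z_q=\frac1q\sum_{j=0}^{q-1}(\zeta_N*V)(j/q),\qquad T=p^2/N.$$
*Then, for every $\epsilon>0$ and with constants depending on $\zeta$,*
$$\operatorname{Av}|Z_q|\le C\sqrt{\frac{\log(4N/p)}T},\qquad\operatorname{Av}|Z_q|^2\le C_\epsilon T^{-1+\epsilon}.$$

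*Proof.* We use Selberg's form of Bessel's inequality (see [Bom71]). For real functions $\Xi_q$ and positive numbers $S_q\ge\sum_{q'}|\langle\Xi_q,\Xi_{q'}\rangle|$, it states that
$$\sum_qS_q^{-1}\Big|\int_0^1V\Xi_q\Big|^2\le\int_0^1|V|^2. \tag{15}$$
It follows by expanding $\int|V-\sum_qS_q^{-1}(\int V\Xi_q)\Xi_q|^2\ge0$. We will also use repeatedly that at most $2p/e$ grid sizes are divisible by a given integer $e$.

*First bound.* Write $Z_q=\int_0^1V\Xi_q$, where $\Xi_q$ is the periodization of $q^{-1}\sum_j\zeta_N(j/q-\cdot)$. Let $W(x)=\int\zeta(x+z)\zeta(z)\,dz$. This function is smooth, supported in $[-1/4,1/4]$, and has integral zero.

Put $g=\gcd(q,q')$. Modulo one, the differences $j/q-j'/q'$ take each multiple of $g/(qq')$ exactly $g$ times. Hence
$$\langle\Xi_q,\Xi_{q'}\rangle=\vartheta\sum_{h\in\mathbb Z}W(\vartheta h),\qquad\vartheta=\frac{Ng}{qq'}\le\frac gT.$$
This is $O(\min(\vartheta,\vartheta^2))$. Indeed, for $\vartheta\ge1$ only $h=0$ contributes, and for $\vartheta\le1$ the bound follows from Poisson summation. We may therefore take
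$$S_q=\frac{Cp}T\sum_{g\mid q}\min(1,g/T).$$
Its average is at most
$$\frac{Cp}T\sum_{g\le2p}\frac{\min(1,g/T)}g\le\frac{Cp}T\log(4N/p).$$
By (15) and the Cauchy–Schwarz inequality, $\operatorname{Av}|Z_q|\le(\operatorname{Av}S_q/p)^{1/2}$. This proves the first bound.

*Second bound.* We first remove the points shared by many grids. Retain the point $j/q$ of grid $q$ if $\gcd(j,q)\le T$. Let $Z_q^*$ and $\Xi_q^*$ be the sums restricted to retained points.

The proportion of removed points is at most $\min(1,\sum_{e\mid q,\,e>T}1/e)$. Therefore
$$\operatorname{Av}|Z_q-Z_q^*|^2\le C\sum_{e>T}e^{-2}\le C/T.$$

Suppose that $j/q$ and $j'/q'$ are distinct and within $1/(4N)$ of each other modulo one. Their distance is $h/(qq')$, with an integer $1\le h\le T$. Both $\gcd(j,q)$ and $\gcd(j',q')$ divide $h$, so both points are retained. It follows that
$$\langle\Xi_q^*,\Xi_{q'}^*\rangle=\vartheta\sum_{h\ne0}W(\vartheta h)+\frac{NW(0)}{qq'}\,n_{qq'},$$
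where $n_{qq'}$ counts the common points retained in both grids.

The first term is $O(g/T)$, and it vanishes if $g>T$. To handle the second, let $\tau_T(q)$ be the number of divisors of $q$ that are at most $T$. At most $q/e$ points of grid $q$ have $\gcd(j,q)=e$, and each of them belongs to at most $2e$ grids. Thus $\sum_{q'}n_{qq'}\le2q\,\tau_T(q)$. Altogether,
$$\sum_{q'}|\langle\Xi_q^*,\Xi_{q'}^*\rangle|\le\frac{Cp}T\,\tau_T(q).$$
By (15), $\operatorname{Av}\big(|Z_q^*|^2/\tau_T(q)\big)\le C/T$.

It remains to control the grid sizes with many small divisors. For an integer $r\ge1$, the number of divisors $\tau(e)$ satisfies the standard bound $\tau(e)^r\le C_re^{1/r}$. Hence
$$\operatorname{Av}\tau_T(q)^r\le\sum_{e_1,\dots,e_r\le T}\frac2{\operatorname{lcm}(e_1,\dots,e_r)}\le2\sum_{e\le T^r}\frac{\tau(e)^r}e\le C_rT.$$
Take $r\ge2/\epsilon$. The proportion of $q$ with $\tau_T(q)>T^\epsilon$ is then at most $C_\epsilon/T$. For these values, use $|Z_q^*|\le C$. The other values contribute at most $CT^{\epsilon-1}$ to $\operatorname{Av}|Z_q^*|^2$. ∎

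**Lemma 7 (Quadrature error over grid sizes).** *Let $s>0$, $F\in\mathcal S(s,\Lambda)$ and $p\ge p_0$. With constants depending also on $s$, we have $|e_q(F)|\le C\Lambda p^{-s}$ for each $q\in(p,2p]$. Moreover, for every $\epsilon>0$,*
$$
\operatorname{Av}|e_q(F)|\le C\Lambda\begin{cases}p^{-s-1/2},&s>1/2,\\ p^{-1}(\log p)^{3/2},&s=1/2,\end{cases}
$$
$$
\big(\operatorname{Av}|e_q(F)|^2\big)^{1/2}\le\begin{cases}C\Lambda p^{-2s},&s<1/2,\\ C_\epsilon\Lambda p^{-s-1/2+\epsilon},&s\ge1/2.\end{cases}
$$

*Proof.* We may assume $\Lambda=1$. Extend $F$ to the left of $0$ by its approximating polynomial on $[0,1/p]$. Extend it similarly to the right of $1$.

Choose a smooth $\chi$ supported in $[-1/8,1/8]$, with integral one and vanishing moments of orders $1,\dots,k+1$. Define
$$U_NF=F-\chi_N*F,\qquad F_0=F-U_p^2F=(2\chi-\chi*\chi)_p*F.$$
On the interval of radius $1/(4p)$ around any $t\in[0,1]$, the extended function is within $p^{-s}$ of a polynomial of degree at most $k$. Thus, on $[0,1]$,
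$$|U_p^2F|\le Cp^{-s},\qquad|F_0^{(k+1)}|\le Cp^{k+1-s}. \tag{16}$$

*The smooth part.* The Euler–Maclaurin formula gives
$$\frac1q\sum_{j=0}^{q-1}F_0(j/q)-\int_0^1F_0=\sum_{i=1}^{k+1}\frac{\mathsf B_i}{i!\,q^i}\Big[F_0^{(i-1)}\Big]_0^1+\frac{(-1)^k}{(k+1)!\,q^{k+1}}\int_0^1\mathsf B_{k+1}(\{qt\})F_0^{(k+1)}(t)\,dt,$$
where $\mathsf B_{k+1}(\cdot)$ is the Bernoulli polynomial. By (4), (16) and Taylor's formula, the endpoint corrections cancel the boundary terms up to $O(p^{-s-1})$. Expanding the periodic Bernoulli function in Fourier series gives
$$|e_q(F_0)|\le Cp^{-s-1}+Cp^{-k-1}\sum_{j\ne0}|j|^{-k-1}\big|c_{jq}(F_0^{(k+1)})\big|.$$
For fixed $j$, the frequencies $jq$ are distinct. Bessel's and Minkowski's inequalities, with (16) and $k\ge1$, yield
$$\big(\operatorname{Av}|e_q(F_0)|^2\big)^{1/2}\le Cp^{-s-1/2}. \tag{17}$$
In particular, $|e_q(F_0)|\le Cp^{-s}$ for each $q$.

*The remainder.* Let $\Phi$ be a primitive of the extended $F$. Within distance $1/(4p)$ of each endpoint, $\Phi$ is within $p^{-s-1}$ of a polynomial of degree at most $k+1$. Hence
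$$\int_0^1U_p^2F=\big[U_p^2\Phi\big]_0^1=O(p^{-s-1}).$$
By (16), the node $0$ and the endpoint corrections also contribute $O(p^{-s-1})$. Therefore
$$e_q(U_p^2F)=\frac1q\sum_{j=1}^{q-1}U_p^2F(j/q)+O(p^{-s-1}).$$

Let $N$ run over $p,2p,4p,\dots$, and put $\zeta=\chi_2-\chi$. At the nodes in this sum,
$$U_p^2F=\sum_N(U_N^2-U_{2N}^2)F=\sum_N\zeta_N*V_N,\qquad V_N=(U_N+U_{2N})F.$$
On $[1/(4p),1-1/(4p)]$, we have $|V_N|\le CN^{-s}$. Replace $V_N$ by zero on the rest of $[0,1]$, and extend it periodically. This leaves $\zeta_N*V_N$ unchanged at the nodes $j/q$ with $j\ge1$, and makes it zero at $0$. Consequently,
$$e_q(U_p^2F)=C\sum_NN^{-s}Z_{q,N}+O(p^{-s-1}),$$
where $Z_{q,N}$ has the form in Lemma 6.

The bound $|Z_{q,N}|\le C$ now proves the first assertion. For the averaged bounds, use it for $N>p^2$ and use Lemma 6 for $N\le p^2$. With (17), we obtain
$$\operatorname{Av}|e_q(F)|\le Cp^{-s-1/2}+\frac Cp\sum_{N\le p^2}N^{1/2-s}\sqrt{\log(4N/p)}+Cp^{-2s},$$
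$$\big(\operatorname{Av}|e_q(F)|^2\big)^{1/2}\le Cp^{-s-1/2}+C_\epsilon\sum_{N\le p^2}N^{-s}(N/p^2)^{1/2-\epsilon}+Cp^{-2s}.$$
Summing over $N=p,2p,4p,\dots$ gives the stated bounds. When $s<1/2$, choose $\epsilon<1/2-s$. ∎
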